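# ASYMPTOTICALLY EFFICIENT STOCHASTIC APPROXIMATION; KEEPING THE ALMOST SURE GUARANTEES OF ROBBINS AND MONRO

Claude

*Autonomous unpublished manuscript*

Fabian (1973) made the Robbins–Monro procedure efficient for independent errors with an unknown symmetric density. The original procedure needs only martingale difference errors. We show that efficiency can be gained without giving up its almost sure guarantees, provided the errors have bounded conditional moments of some order above two and the regression function has a single sign change, at which its derivative is positive. One procedure has the efficient limit law, iterated logarithm bound and cumulative cost under every symmetric density with finite Fisher information. It also keeps the Robbins–Monro bounds for the last two under all martingale difference errors. For non-normal densities, root-$n$ consistency in probability cannot be kept as well. For non-normal densities with bounded score, no translation equivariant estimator that ignores the order of the observations attains both iterated logarithm bounds.

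**1. Introduction.** Suppose the root $\theta$ of a function $f$ is to be found from observations $Y_n=f(X_n)+V_n$ at points $X_n$ of our choice. Let $d=f'(\theta)>0$ and let the errors have variance $\sigma^2$. With the best gains, the recursion of Robbins and Monro (1951) is $X_{n+1}=X_n-(nd)^{-1}Y_n$. Write $s=\sigma/d$ and $r_n=(2n^{-1}\log\log n)^{1/2}$. Under the usual conditions $n^{1/2}(X_n-\theta)$ is asymptotically normal $(0,s^2)$, and almost surely

$$\limsup r_n^{-1}|X_n-\theta|\le s,\qquad \limsup\,(\log n)^{-1}\sum_{k\le n}(X_k-\theta)^2\le s^2. \tag{1}$$

The sum in (1) is the cost of the experiment. Lai and Robbins (1979) obtained these three properties with $d$ unknown, for independent and identically distributed errors. The two bounds in (1), however, rest only on the martingale property of the errors and on bounds for their conditional moments. The error distributions may be skew, may change with time and may react to the past.

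Abdelhamid (1973) and Anbar (1973) lowered $s$ to $a=d^{-1}I^{-1/2}$ by applying the score $-g'/g$ to $Y_n$. Here $g$ is the error density and $I$ its Fisher information. Fabian (1973) reached the asymptotic variance $a^2$ with $g$ unknown, symmetric and unimodal. But a transformed observation need not have mean zero at the root when the errors are merely martingale differences. The experimenter thus seems obliged to choose between efficiency if the errors are regular and the guarantee (1) if they are not. We ask whether this choice is necessary.

It is not. Theorem (4.1) gives one procedure with the following properties. It satisfies (1) for all martingale difference errors with bounded conditional moments of some order $p>2$ and with conditional variances asymptotically at most $\sigma^2$. If these errors are in fact independent with a common symmetric density of finite information, it has all three properties with $a$ in place of $s$.

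There is good reason to expect the contrary. An estimator which improves on the mean in a submodel ordinarily pays for it at nearby distributions. This is the theme of Hodges and Lehmann (1952), Bickel (1984), Brown and Low (1996) and Armstrong, Kline and Sun (2025). Theorem (5.1), which is an instance of that phenomenon, shows that efficiency at a non-normal density rules out root-$n$ consistency for general errors.

Theorem (5.2) shows that the conflict persists on the iterated logarithm scale for a large class of estimators. Consider the location problem, a density with bounded score, and an equivariant estimator that is symmetric in the observations. Its constant under $g$ and its constant under general errors add up to at least $2\sigma$. Whatever it gains on the mean in one case it loses in the other.

Our procedure escapes this bound by using the order of the observations. Later observations reveal whether an earlier transformed estimate was too far from $\theta$, and after such a discovery the transformation is suspended for a long time. The errors can therefore mislead the procedure only at a very sparse sequence of stopping times. Just after so sparse a sequence, the plain mean has no excursions of iterated logarithm size. Hence some estimate of the form "transformed observations up to time $k$, plain observations afterwards" is accurate. We do not know $k$, but there is room to guard against every $k$ at once.

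Testing a stochastic model and falling back on a safe method is a familiar device in online learning (Bubeck and Slivkins (2012)). It is also known that cumulative losses can reconcile aims which conflict at a fixed sample size (van Erven, Grünwald and de Rooij (2012)). Our treatment of the cost is in that spirit. We know of no earlier result giving the two iterated logarithm constants simultaneously, even for a known density and a linear $f$.

Compared with Fabian (1973) we need a higher moment of $g$. We do not need unimodality or a continuous $g'$, and $f$ has to be differentiable only at $\theta$, a weakening already indicated in his Remark (5.1).

Section 2 contains the assumptions and Section 3 three lemmas. The procedure and the main theorem are in Section 4, the two negative results in Section 5, and some comments in Section 6.

**2. Basic assumptions and notation.** Relations between random variables hold with probability one unless we say otherwise. The constants implied by $O$ and $o$ may depend on the sample point, while $o_P$ refers to convergence in probability. From now on

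$$\lambda_n=2\log\log(n\vee16),\quad r_n=(\lambda_n/n)^{1/2},\quad n^+=\lceil n\lambda_n\rceil,\quad n^-=\exp\{(\log n)^{1/2}\}.$$

Thus $nr_n$ increases, $r_{n^+}=o(r_n)$, and $\lambda_{n^-}=\lambda_n/2$ for large $n$. We write $\|x_k\|_{m,n}^2=\sum_{m<k\le n}x_k^2$. Formula (1) of item (3.1) is cited elsewhere as (3.1.1), and so on.

(2.1) ASSUMPTION. The function $f$ is Borel measurable, $f(\theta)=0$ and $f'(\theta)=d>0$. On every compact set not containing $\theta$, the product $(x-\theta)f(x)$ has a positive lower bound.

(2.2) ASSUMPTION. The $i$th observation, taken at a point $x$ determined by the past, equals $f(x)+V^{(i)}$. There are constants $p>2$, $K$ and $\sigma$ such that

$$E(V^{(i)}\mid\text{past})=0,\qquad E(|V^{(i)}|^p\mid\text{past})\le K,\qquad \limsup_i E((V^{(i)})^2\mid\text{past})\le\sigma^2 .$$

We put $s=\sigma/d$.

(2.3) ASSUMPTION. Assumption (2.2) holds, and given the past every error has the same density $g$, with variance $\sigma^2$. The density is symmetric and absolutely continuous, and $I=\int\psi^2g<\infty$, where $\psi=-g'/g$. We put $a=d^{-1}I^{-1/2}$.

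Since $\int y\psi(y)g(y)\,dy=1$, we have $a\le s$, with equality only for normal $g$.

**3. Preliminary results.** Let $\{\mathscr F_k\}$ be an increasing sequence of $\sigma$-algebras. Say that $\{\eta_k\}$ is *admissible with bound $s$* if $\eta_k$ is $\mathscr F_{k+1}$-measurable and, for some constants $p>2$ and $C$,

$$E(\eta_k\mid\mathscr F_k)=0,\qquad E(|\eta_k|^p\mid\mathscr F_k)\le C(1+\log k)^C,\qquad \limsup v_k\le s^2,$$

where $v_k=E(\eta_k^2\mid\mathscr F_k)$. Let $S_n=\sum_{k\le n}\eta_k$.

We shall use the following localization. For $\varepsilon>0$ the martingale $\tilde S_n=\sum_{k\le n}\eta_k1\{v_k\le s^2+\varepsilon\}$ has conditional variances at most $s^2+\varepsilon$, and its increments eventually agree with those of $S_n$. In particular, by Doob's inequality, $n^{-1/2}\max_{j\le n}|S_j|$ is bounded in probability. It tends to zero in probability if $s=0$.

(3.1) LEMMA. *Let $\{\eta_k\}$ and $\{\eta_k^*\}$ be admissible with bounds $s$ and $a$, and with partial sums $S_n$ and $S_n^*$. Put $\rho(\tau)=(\tau a^2+(1-\tau)s^2)^{1/2}$. Then $\eta_k=o(k^{1/2})$, $n^{-1}\sum_{k\le n}(\eta_k^2-v_k)\to0$, and*

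$$\limsup_n\max_{0\le k\le n}\Big\{\frac{|S_k^*+S_n-S_k|}{nr_n}-\rho(k/n)\Big\}\le0, \tag{1}$$

$$\sum_{k\le n}(S_k/k)^2=\sum_{k\le n}v_k/k+O((\log n)^{3/4}), \tag{2}$$

$$\sum_{k\le n}r_k^2\,1\{\max_{j\le k}|S_j|>ckr_k\}=o(\log n/\lambda_n)\quad\text{for every }c>0. \tag{3}$$

Taking $k=0$ in (1) gives $\limsup|S_n|/(nr_n)\le s$. Formula (1) is a martingale form of a consequence of Strassen's (1964) theorem.

PROOF. We may take $p\le4$. Fix $\varepsilon>0$ and $1/p<\gamma<1/2$. Form $\eta_k1\{|\eta_k|\le k^\gamma\}$, subtract its conditional mean, multiply by $1\{v_k\le s^2+\varepsilon\}$, and call the result $\eta_k'$.

By the Borel–Cantelli lemma $|\eta_k|\le k^\gamma$ eventually. The subtracted means are $O(k^{-\gamma(p-1)}\log^Ck)$, and $\gamma(p-1)>1/2$. Hence $\sum_{k\le n}|\eta_k-\eta_k'|=o(n^{1/2})$. We treat $\eta_k^*$ likewise. It is then enough to prove (1) and (3) for the truncated variables.

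Consider a martingale starting at zero, with increments bounded by $2n^\gamma$ and conditional variances adding up to at most $wn$. By Freedman's (1975) inequality, the probability that its absolute value ever exceeds $xnr_n$ is at most

$$2\exp\Big\{-\frac{x^2n\lambda_n}{2(wn+2xn^{1+\gamma}r_n)}\Big\}=2(\log n)^{-x^2/w+o(1)}. \tag{4}$$

Fix an integer $M$ and let $n_j=\lfloor(1+1/M)^j\rfloor$. Cut $[0,n_j]$ into $M$ pieces at the points $k_i=\lfloor in_j/M\rfloor$. Apply (4) to each sum $S^*_{k_i}+S_{n_j}-S_{k_i}$ with $w=\rho^2(i/M)+2\varepsilon$. Apply it also to the partial sums of each sequence within each piece, with $w$ of order $1/M$. For any $x>w^{1/2}$ the bounds are summable in $j$.

If $n_{j-1}<n\le n_j$ and $k\le n$, replacing $n$ by $n_j$ and $k$ by the preceding $k_i$ therefore changes the sum in (1) by $O(M^{-1/2})nr_n$ for large $j$. The constant here depends only on $a$, $s$ and $\varepsilon$. Letting $M\to\infty$ and then $\varepsilon\to0$ proves (1).

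By (4), the event in (3), for the truncated variables and with $c/2$ in place of $c$, has probability $O((\log k)^{-2\delta})$ for some $0<\delta<1/2$. Dividing the $k$th term by $(\log k)^{1-\delta}$ gives a series with finite expectation. So the sum in (3) is $O((\log n)^{1-\delta})$.

Finally,

$$\sum_{k<n}\frac{S_k^2}{k(k+1)}=\sum_{k\le n}\frac{\eta_k^2}{k}+2\sum_{k\le n}\frac{S_{k-1}\eta_k}{k}-\frac{S_n^2}{n}.$$

The series $\sum(\eta_k^2-v_k)/k$ converges, because the conditional absolute moments of order $p/2$ of its terms are summable (Hall and Heyde (1980), Theorem 2.17). The series $\sum_{k\ge2} S_{k-1}\eta_k/(k(\log k)^{3/4})$ converges because, by (1), its conditional variances are summable. Kronecker's lemma and $S_n^2=O(n\lambda_n)$ now give (2) and the assertion on the averages of $\eta_k^2-v_k$. ∎

(3.2) LEMMA. *Let $\{\eta_k\}$ be admissible. Let $\kappa_1<\kappa_2<\cdots$ be a finite or infinite sequence of random times with $\{\kappa_i=k\}\in\mathscr F_{k+1}$ and $\lambda_{\kappa_{i+1}}\ge\frac32\lambda_{\kappa_i}$. Then for every $\varepsilon>0$ and all but finitely many $i$,*

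$$|S_n-S_{\kappa_i}|\le\varepsilon nr_n\qquad\text{for all }\kappa_i\le n\le\kappa_i^+ .$$

PROOF. Replace $S$ by $\tilde S$, whose conditional variances are at most $s^2+1$, and condition on the past at $\kappa=\kappa_i$. We use the Hájek–Rényi inequality for martingales (Chow (1960)). It bounds the probability that $n^{-1/2}|\tilde S_n-\tilde S_\kappa|>\varepsilon\lambda_\kappa^{1/2}$ for some $\kappa<n\le\kappa^+$ by

$$\frac{s^2+1}{\varepsilon^2\lambda_\kappa}\sum_{\kappa<n\le\kappa^+}\frac1n\le\frac{(s^2+1)\log(1+\lambda_\kappa)}{\varepsilon^2\lambda_\kappa}.$$

Since $\lambda_{\kappa_i}\ge(3/2)^{i}$, these bounds are dominated by a summable nonrandom sequence. ∎

(3.3) LEMMA. *Let $\xi_k$, $\delta_k\ge0$ and $y_k\ge0$ be numbers with $\delta_k\to0$ and $y_k=O(r_k)$. Put $Q_n=\sum_{k\le n}\delta_k|\xi_k|$ and suppose that $|\xi_{n+1}|\le Q_n/n+y_n$ for large $n$. Then*

$$Q_n=O\Big(n^{1/4}\Big(1+\sum_{k<n}k^{-1/4}\delta_{k+1}y_k\Big)\Big)=o(nr_n),\qquad \xi_n=O(r_n), \tag{1}$$

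*and, as $m\to\infty$, uniformly in $n>m$,*

$$\|Q_k/k\|_{m,n}=o(\lambda_m^{1/2}+\|y_k\|_{m,n}). \tag{2}$$

PROOF. For large $n$ we have $Q_{n+1}\le(1+1/(4n))Q_n+\delta_{n+1}y_n$. Iteration gives (1).

Next, $\|Q_m/k\|_{m,n}^2\le Q_m^2/m=o(\lambda_m)$. Hardy's inequality gives

$$\|(Q_k-Q_m)/k\|_{m,n}\le2\sup_{k>m}\delta_k\;\|\xi_k\|_{m,n}.$$

Insert $\|\xi_k\|_{m,n}\le|\xi_{m+1}|+\|Q_k/k\|_{m,n}+\|y_k\|_{m,n}$ and solve for $\|Q_k/k\|_{m,n}$. ∎

**4. The main result.** The procedure takes main observations $Y_n=f(X_n)+V_n$, and only $o(\log n)$ auxiliary observations before the $n$th of them. Let $\mathscr F_n$ be the past just before $Y_n$. Let $C_n$ be the sum of $(x-\theta)^2$ over all observations, main and auxiliary, up to and including $Y_n$.

(4.1) THEOREM. *Suppose Assumption (2.1) holds, and let $X_n$ be given by the procedure (4.2), which depends on none of $f,g,\sigma,p,K$.*

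(A) *Under Assumption (2.2),*

$$\limsup r_n^{-1}|X_n-\theta|\le\sigma/d,\qquad \limsup C_n/\log n\le\sigma^2/d^2 .$$

(B) *Under Assumption (2.3), $n^{1/2}(X_n-\theta)$ is asymptotically normal $(0,d^{-2}I^{-1})$, and*

$$\limsup r_n^{-1}|X_n-\theta|\le d^{-1}I^{-1/2},\qquad C_n/\log n\to d^{-2}I^{-1}.$$

(4.2) THE PROCEDURE.

(a) *Localization and estimation of $d$.* Stage $l=1,2,\dots$ takes place just before the main observation with index $\nu_l=\lceil\exp(l^{14}-1)\rceil$. Take $l^8$ observations at each multiple $x$ of $1/l$ in $[-l,l]$, and call their mean $\bar f_l(x)$. Let $x_l$ be a grid point of least absolute value with

$$\bar f_l(x_l-2/l)<0<\bar f_l(x_l+2/l).$$

For $\nu_l\le n<\nu_{l+1}$ put

$$A_n=[x_l-4/l,\;x_l+4/l],\qquad d_n=l^{-1}\vee\tfrac l4\big[\bar f_l(x_l+2/l)-\bar f_l(x_l-2/l)\big].$$

If no grid point qualifies, use $x_l=0$ and $d_n=1$.

(b) *Estimation of the score.* Fix odd, compactly supported $C^2$ functions $\phi_1,\phi_2,\dots$ with $|\phi_j|,|\phi_j'|,|\phi_j''|\le j$. Choose them dense, in the uniform norm, among the odd continuous functions of compact support. Let $j_n$ be the first maximizer over $j\le1+\log n$ of

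$$J_n(j)=n^{-1}\sum_{k\le n}\big(2\phi_j'(Y_k)-\phi_j^2(Y_k)\big).$$

This is the criterion of Cox (1985). Put

$$I_n=J_n(j_n)\vee(1+\log n)^{-1},\qquad H_1=0,\qquad H_{n+1}=\phi_{j_n}/I_n .$$

(c) *Spliced estimates.* Put $Z_k=X_k-Y_k/d_k$ and $Z_k^*=X_k-H_k(Y_k)/d_k$. For $0\le k\le n$ let

$$T_{k,n}=\frac1n\Big(\sum_{i\le k}Z_i^*+\sum_{k<i\le n}Z_i\Big),\qquad R_n=T_{0,n},\qquad F_n=T_{n,n}.$$

Always choosing $X_{n+1}=R_n$ would give the Robbins–Monro recursion. Always choosing $X_{n+1}=F_n$ would give a recursion of Fabian's type.

(d) *The candidate.* Put

$$s_n^2=n^{-1}\sum_{k\le n}Y_k^2/d_k^2,\qquad a_n=d_n^{-1}I_n^{-1/2},\qquad b_n=(a_ns_n)^{1/2}.$$

Let $w_{0,n}=s_nr_n$ and $w_{k,n}=s_nr_n-(k/n)b_kr_k$ for $1\le k\le n$. Define

$$U_n=R_n\vee\min_{0\le k\le n}(T_{k,n}+w_{k,n}),\qquad L_n=R_n\wedge\max_{0\le k\le n}(T_{k,n}-w_{k,n}),$$

$$W_n=(F_n\wedge U_n)\vee L_n .$$

Then $W_n$ lies between $R_n$ and $F_n$. The terms with $k=0$ show that $|W_n-R_n|\le s_nr_n$.

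(e) *Alarms.* There is an *alarm* at time $n$ if

$$|F_k-R_n|>b_kr_k\quad\text{for some }k\text{ with }k^+=n, \tag{1}$$

or if

$$\|W_k-R_n\|_{m,n}^2>s_n^2\log(n/m)+\log n/\lambda_n\quad\text{for some integer }m\in[n^-,n). \tag{2}$$

Call $n$ *quiet* if there is no alarm at any time in $[n^-,n]$.

(f) *The next point.* Start at $X_1=0$. Let $X_{n+1}$ be the point of $A_{n+1}$ nearest to $W_n$ if $n$ is quiet, and the point of $A_{n+1}$ nearest to $R_n$ otherwise.

(4.3) PROOF OF THEOREM (4.1). Write $\xi_n=X_n-\theta$. Parts (i) to (iv) use only Assumptions (2.1) and (2.2).

(i) *The auxiliary stages.* By Chebyshev's inequality, the probability that some $\bar f_l(x)$ differs from $f(x)$ by more than $l^{-2}$ is $O(l^{-2})$. So eventually none does.

On $[-|\theta|-2,|\theta|+2]$ we have $(x-\theta)f(x)\ge c(x-\theta)^2$ for some $c>0$. Hence for large $l$, $\bar f_l(x)$ has the sign of $x-\theta$ at all grid points of this interval with $|x-\theta|\ge1/l$. The grid point nearest to $\theta$ then qualifies in (4.2.a). Consequently $|x_l|\le|\theta|+1/l$, and therefore $|x_l-\theta|<3/l$.

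Differentiability at $\theta$ now gives $d_n\to d$. The intervals $A_n$ shrink to $\theta$, so $\xi_n\to0$. They eventually contain all points within $(1+\log n)^{-1/14}$ of $\theta$. The number and the cost of the observations in stages $1$ to $l$ are both $O(l^{13})=o(\log\nu_l)$, and we disregard them from now on.

(ii) *A crude bound.* The sequence $\eta_k=V_k/d_k$ is admissible with bound $s$, and

$$Z_k-\theta=\varepsilon_k\xi_k-\eta_k,\qquad \varepsilon_k=1-f(X_k)/(d_k\xi_k)\to0 .$$

Here $\varepsilon_k=0$ if $\xi_k=0$. Since $Y_k/d_k-\eta_k\to0$, Lemma (3.1) gives $\limsup s_n\le s$.

Put $\delta_k=|\varepsilon_k|$ and $Q_n=\sum_{k\le n}\delta_k|\xi_k|$. Once $\theta\in A_{n+1}$, projection on $A_{n+1}$ does not increase the distance to $\theta$. Therefore

$$|\xi_{n+1}|\le Q_n/n+|S_n|/n+s_nr_n .$$

Lemmas (3.1) and (3.3) give

$$\xi_n=O(r_n),\qquad Q_n=o(nr_n),\qquad |R_n-\theta|\le(s+o(1))r_n . \tag{1}$$

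Also $W_n-\theta=O(r_n)$. So the projection in (4.2.f) eventually has no effect.

(iii) *The iterated logarithm bound in* (A). Fix $\varepsilon>0$. Call $k$ *bad* if

$$|F_k-\theta|>(b_k+\varepsilon)r_k .$$

Since $R_{k^+}-\theta=o(r_k)$, every sufficiently large bad $k$ causes an alarm at time $k^+$.

Call a bad index $\kappa$ *fresh* if no bad $k<\kappa$ has $\lambda_k\ge\frac23\lambda_\kappa$. The fresh indices satisfy the hypothesis of Lemma (3.2).

Let $n$ be large and quiet. We claim that there is an index $j\le n$ which is not bad and satisfies

$$\Big|\sum_{j<k\le n}(Z_k-\theta)\Big|\le2\varepsilon nr_n . \tag{2}$$

If $[n^-,n]$ contains no bad index, take $j=n$. Otherwise let $\kappa$ be its first bad index. Since $n$ is quiet, $\kappa^+>n$, and hence $\kappa>n/\lambda_n$. Thus $j=\kappa-1$ lies in $[n^-,n]$ and is not bad.

Every bad $k<\kappa$ is smaller than $n^-$, so $\lambda_k\le\lambda_n/2<\frac23\lambda_\kappa$. This means that $\kappa$ is fresh, and Lemma (3.2) gives $|S_n-S_\kappa|\le\varepsilon nr_n$. Together with $\eta_\kappa=o(\kappa^{1/2})$ and $Q_n=o(nr_n)$, this proves (2).

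Now $n(T_{j,n}-\theta)=j(F_j-\theta)+\sum_{j<k\le n}(Z_k-\theta)$. The terms containing $b_j$ cancel in

$$|T_{j,n}-\theta|+w_{j,n}\le s_nr_n+\varepsilon(j/n)r_j+2\varepsilon r_n\le(s_n+3\varepsilon)r_n .$$

By (1) and the definitions of $U_n$ and $L_n$, for large $n$,

$$\theta-(s+4\varepsilon)r_n\le L_n\le W_n\le U_n\le\theta+(s+4\varepsilon)r_n .$$

If $n$ is not quiet, then $X_{n+1}=R_n$ and (1) applies directly. Since $\varepsilon$ is arbitrary, the first assertion of (A) follows.

(iv) *The cost in* (A). Let $N$ be large and $m_0=\lceil N^-\rceil$. By (1), the indices up to $m_0+1$ contribute $O(\lambda_N(\log N)^{1/2})=o(\log N)$.

An index $k\in(m_0,N]$ is quiet exactly when there is no alarm in $[k^-,m_0]$ and none in $(m_0,k]$. The first condition holds on a final segment of these indices, the second on an initial segment. So the quiet indices form an interval $(m,n]$, possibly empty.

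If it is not empty, there is no alarm at $n$, and $m\ge m_0\ge n^-$. From (4.2.2) and $n(R_n-\theta)^2=O(\lambda_N)$ we obtain

$$\|W_k-\theta\|_{m,n}^2\le s^2\log(n/m)+o(\log N).$$

Put $y_k=|W_k-\theta|$ for quiet $k$, and $y_k=|S_k|/k$ for the other $k$. Applying (3.1.2) to the at most two remaining intervals gives

$$\|y_k\|^2_{m_0,N}\le(s^2+o(1))\log N .$$

Moreover $|\xi_{k+1}|\le Q_k/k+y_k$ for large $k$. By (3.3.2), $\|\xi_{k+1}\|^2_{m_0,N}\le(s^2+o(1))\log N$. This completes the proof of (A).

(v) *The transformed observations.* From now on Assumption (2.3) holds. Then $s_n\to s$. Integration by parts gives

$$\int(2\phi_j'-\phi_j^2)g=I-\int(\phi_j-\psi)^2g .$$

The function $2\phi_j'-\phi_j^2$ is bounded by $3j^2$ and has Lipschitz constant at most $4j^2$. By (1), replacing $Y_k$ by $V_k$ changes $J_n(j)$ by $O(r_n\log^2n)$, uniformly in $j\le1+\log n$. Hoeffding's inequality and the Borel–Cantelli lemma then show that $J_n(j)$ differs from the displayed integral by $o(1)$, uniformly in these $j$.

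The function $\psi$ is odd, and the $\phi_j$ are dense among the odd elements of $L_2(g)$. Hence $I_n\to I$ and $H_n\to\psi/I$ in $L_2(g)$. In particular $a_n\to a$ and $b_n\to b=(as)^{1/2}$.

The function $H_k$ and its first two derivatives are bounded by $(1+\log k)^2$. We have $\int H_kg=0$ and $\int H_k'g=\int H_k\psi g\to1$. With $\Delta_k=f(X_k)=O(r_k)$, Taylor's formula gives

$$E(H_k(Y_k)\mid\mathscr F_k)=(1+o(1))\Delta_k,\qquad \int\big[H_k(y+\Delta_k)-\psi(y)/I\big]^2g(y)\,dy\to0 . \tag{3}$$

Put $\eta_k^*=d_k^{-1}[H_k(Y_k)-E(H_k(Y_k)\mid\mathscr F_k)]$. This sequence is bounded by $2(1+\log k)^3$ and its conditional variances tend to $a^2$, so it is admissible with bound $a$. Furthermore

$$Z_k^*-\theta=\varepsilon_k^*\xi_k-\eta_k^*,\qquad \varepsilon^*_k\to0 .$$

Redefine $\delta_k=|\varepsilon_k|+|\varepsilon_k^*|$, and $Q_n$ accordingly. Then

$$\big|n(T_{k,n}-\theta)+S_k^*+S_n-S_k\big|\le Q_n\qquad(0\le k\le n). \tag{4}$$

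Eventually $X_{n+1}$ lies between $R_n$ and $F_n$. So Lemma (3.3) applies with $y_n=(|S_n|+|S_n^*|)/n$, and $Q_n=o(nr_n)$.

By the localization in Section 3, $n^{-1/4}\sum_{k<n}k^{-1/4}y_k$ is bounded in probability. As $\delta_k\to0$, (3.3.1) also gives $Q_n=o_P(n^{1/2})$. From (4), (3.1.1) and the martingale central limit theorem we conclude that

$$|F_n-\theta|\le(a+o(1))r_n,\qquad n^{1/2}(F_n-\theta)\ \text{is asymptotically normal }(0,a^2). \tag{5}$$

Put $\Lambda=\log(n/m)+\log n/\lambda_n$. All estimates involving $\Lambda$ below are uniform in $m\in[n^-,n)$. By (3.1.2),

$$\|S_k^*/k\|_{m,n}^2=a^2\log(n/m)+o(\Lambda),\qquad \|y_k\|^2_{m,n}=O(\Lambda).$$

Then (3.3.2) and (4) give

$$\|Q_k/k\|^2_{m,n}=o(\Lambda),\qquad \|F_k-\theta\|_{m,n}^2=a^2\log(n/m)+o(\Lambda). \tag{6}$$

(vi) *The candidate is efficient.* In this part and the next suppose that $a<s$, so that $a<b<s$. The central inequality is

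$$\rho(\tau)+b\tau^{1/2}\le a+s\qquad(0\le\tau\le1). \tag{7}$$

It follows from the identity

$$(a+s-b\tau^{1/2})^2-\rho^2(\tau)=(a+s)\big(a^{1/2}-(s\tau)^{1/2}\big)^2+a(s-a\tau).$$

We have $(k/n)r_k\le(k/n)^{1/2}r_n$ and $\max_{1\le k\le n}(k/n)^{1/2}|b_k-b|\to0$. Together with (4) and (3.1.1), this shows that, uniformly in $k$,

$$w_{k,n}\ge\big(s-b(k/n)^{1/2}-o(1)\big)r_n,\qquad |T_{k,n}-\theta|\le\big(\rho(k/n)+o(1)\big)r_n . \tag{8}$$

By (7), therefore,

$$U_n\ge\theta-(a+o(1))r_n,\qquad L_n\le\theta+(a+o(1))r_n .$$

With (5) and the definition of $W_n$ we obtain

$$|W_n-\theta|\le(a+o(1))r_n . \tag{9}$$

If $W_n\ne F_n$, then $|F_n-T_{k,n}|>w_{k,n}\ge(s-b-o(1))r_n$ for some $k$. By (4), for large $n$ this forces

$$\max_{j\le n}\big(|S_j|\vee|S_j^*|\big)>\tfrac15(s-b)nr_n .$$

The probability of this event tends to zero. Since $W_k-F_k=O(r_k)$, we may also apply (3.1.3). Thus

$$P(W_n\ne F_n)\to0,\qquad \sum_{k\le n}(W_k-F_k)^2=o(\log n/\lambda_n). \tag{10}$$

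(vii) *The alarms cease.* By (1) and (5), $|F_k-R_{k^+}|\le(a+o(1))r_k$, whereas $b_k\to b>a$. So (4.2.1) occurs only finitely often.

By (6), (10) and $n(R_n-\theta)^2=O(\lambda_n)$,

$$\|W_k-R_n\|_{m,n}^2=a^2\log(n/m)+o(\Lambda).$$

Since $s_n\to s>a$, (4.2.2) also occurs only finitely often.

Hence $X_{n+1}=W_n$ for all large $n$. The limit law in (B) follows from (5) and (10), and the iterated logarithm bound from (9). The cost follows from (6) with $m=\lceil n^-\rceil$ and from (10), the indices up to $m$ being negligible as in (iv).

(viii) *Normal errors.* If $a=s$, then $\psi(y)/I=y$. By (3), $\{\eta_k-\eta_k^*\}$ is admissible with bound $0$. From (4), (6), (3.1.2) and the localization in Section 3 we obtain

$$R_n-F_n=o_P(n^{-1/2}),\qquad \|R_k-F_k\|^2_{m,n}=o(\Lambda).$$

Eventually $X_{n+1}$ lies between $R_n$ and $F_n$, whether or not alarms occur. So the limit law and the cost follow from (5) and (6). The iterated logarithm bound is already contained in (A). ∎

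**5. Two negative results.** In this section $f(x)=x-\theta$. An observation $Y_k$ at $X_k$ is then equivalent to $X_k-Y_k$. After changing the sign of the errors, every procedure gives estimators $\hat\theta_n$ based on $\theta+V_1,\dots,\theta+V_n$.

The sample mean is root-$n$ consistent under Assumption (2.2). The first theorem shows that this property cannot be added to (4.1.A).

(5.1) THEOREM. *Let $g$ be as in Assumption (2.3) and not normal. Suppose that, for every $\theta$, $n^{1/2}(\hat\theta_n-\theta)$ is asymptotically normal $(0,1/I)$ when the $V_k$ are independent with density $g$. Then for almost every $\theta$ there are independent errors with zero means and densities $g_k$, with $\sup_{\{g>0\}}|g_k/g-1|\to0$, under which $n^{1/2}|\hat\theta_n-\theta|\to\infty$ in probability along a subsequence.*

PROOF. We use Lemma 8.10 of van der Vaart (1998). It gives a subsequence along which, for almost all $(\theta,h)$, the variable $n^{1/2}(\hat\theta_n-\theta)-h$ is asymptotically normal $(0,1/I)$ under the parameter $\theta+hn^{-1/2}$. Fix a $\theta$ for which this holds for almost all $h$.

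Put $D_n=n^{-1/2}\sum_{k\le n}\psi(V_k)$. Pass to a further subsequence along which $(n^{1/2}(\hat\theta_n-\theta),D_n)$ has a limit $(T,D)$ in law under $\theta$. Local asymptotic normality and Le Cam's third lemma give

$$E\,Te^{hD-h^2I/2}=h$$

for almost all $h$, hence for all $h$. Differentiation at zero gives $ETD=1$, and so $E(T-D/I)^2=0$. Thus, along the subsequence,

$$n^{1/2}(\hat\theta_n-\theta)-D_n/I\to0\quad\text{in probability}. \tag{1}$$

The functions $1,y,\psi$ are linearly independent in $L_2(g)$. So there is a bounded $u$ with $\int ug=\int yug=0$ and $\int\psi ug=I$. Let $n_0=0$. We choose $n_1<n_2<\cdots$ from the subsequence and put

$$g_k=g\,(1+jn_j^{-1/2}u)\qquad(n_{j-1}<k\le n_j).$$

Suppose $n_1,\dots,n_{j-1}$ have been chosen and let $n_j=n\to\infty$. The likelihood ratio of the first $n$ errors with respect to $g^n$ has bounded second moment, so (1) remains true. The mean of $D_n/I$ tends to $j$ and its variance to $1/I$. We can therefore take $n_j$ so large that $jn_j^{-1/2}\sup|u|\le1/(2j)$ and

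$$P\{n_j^{1/2}(\hat\theta_{n_j}-\theta)\le j/2\}\le5/(Ij^2).\qquad∎$$

(5.2) THEOREM. *Let $g$ be as in Assumption (2.3), with $\psi$ bounded. Let each $\hat\theta_n$ be translation equivariant and symmetric in its arguments. Suppose that $\limsup r_n^{-1}|\hat\theta_n-\theta|$ is at most $\alpha$ for independent errors with density $g$. Suppose that it is at most $\beta$ for all independent errors with zero means, bounded $p$th moments and variances tending to $\sigma^2$. Then*

$$\alpha+\beta\ge2\sigma .$$

PROOF. (i) Let $B$ be a permutation invariant event in $R^n$, let $q$ be a density, and let $m\le n/2$. Suppose $V_1,\dots,V_n$ are independent, the last $n-m$ have density $q$, and for $k\le m$ the density $q^{(k)}$ of $V_k$ satisfies $|q^{(k)}/q-1|\le\delta_k\le1$. We claim that

$$E\big|P(B\mid V_1,\dots,V_m)-q^n(B)\big|\le n^{-1/2}\Big(\sum_{k\le m}\delta_k+(2m)^{1/2}\Big). \tag{1}$$

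Let $\pi_k$ be the probability of $B$ when the first $k$ coordinates are fixed at $V_1,\dots,V_k$ and the others are drawn from $q$. Given the first $k-1$ coordinates, $\pi_k-\pi_{k-1}=z(V_k)$ with $\int zq=0$.

By symmetry, the same $z$ is the projection of the centered indicator of $B$ on each of the remaining $n-k+1$ coordinates. These projections are orthogonal under $q$, so $\int z^2q\le1/(4(n-k+1))\le1/n$. Under $q^{(k)}$ the increment thus has conditional mean at most $\delta_kn^{-1/2}$ in absolute value, and conditional second moment at most $2/n$. Summing the means and the martingale part separately gives (1).

(ii) Take $\theta=0$ and suppose the conclusion fails. Choose $\alpha'>\alpha$, $\beta'>\beta$ and $c<\sigma$ with $\alpha'+\beta'<2c$. A rescaled truncation of $y$ gives a bounded odd $u$ with $\int yug=1$ and $J=\int u^2g<c^{-2}$. For small $t$ the density $g_t=g(1+tu)$ has mean $t$.

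Let $n_j=(j!)^4$. Put $t_j=2cr_{n_j}$ for large $j$, and $t_j=0$ for the other $j$. The densities $q_j(y)=g_{t_j}(y+t_j)$ have mean zero. Errors with density $q_j$ for $n_{j-1}<k\le n_j$ belong to the second class in the theorem.

Since $\log g$ is Lipschitz, $|q_i/q_j-1|\le C(t_i\vee t_j)$ for a constant $C$. We may suppose that this is at most $1$. Consider the events

$$B_j=\{\hat\theta_{n_j}>\alpha'r_{n_j}\},\qquad B_j'=\{\hat\theta_{n_j}<-\beta'r_{n_j}\}.$$

Apply (1) with $n=n_j$ and $m=n_{j-1}$: to $B_j$ under independent errors with density $g$, and to $B_j'$ under the errors just constructed. In both cases the right side is $O(j^{-2}(\log j)^{1/2})$, which is summable. In the respective models each sequence of events occurs only finitely often. Lévy's conditional Borel–Cantelli lemma therefore gives

$$\sum_jg^{n_j}(B_j)<\infty,\qquad \sum_jq_j^{n_j}(B_j')<\infty . \tag{2}$$

(iii) Write $n=n_j$ and $t=t_j$. By equivariance, $q_j^n(B_j')\ge g_t^n(B_j^c)$. So the two $j$th terms in (2) add up to at least $\int g^n\wedge g_t^n$.

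Under $g_{t/2}^n$, both $\log(g_{t/2}^n/g^n)$ and $\log(g_{t/2}^n/g_t^n)$ have mean $(1+o(1))nt^2J/8$ and variance $O(nt^2)$. Also $nt^2\sim8c^2\log j\to\infty$. Chebyshev's inequality shows that, with probability at least $1/2$, both are at most $(c^2J+o(1))\log j$. Hence

$$\int g^n\wedge g_t^n\ge j^{-c^2J-o(1)} .$$

As $c^2J<1$, this contradicts (2). ∎

**6. Remarks and comments.**

(6.1) ON THE ORDER OF THE OBSERVATIONS. It is the symmetry in Theorem (5.2), and not the equivariance, that causes the loss. In the location problem we may run (4.2) with $d_n=1$, $A_n=R$ and $X_1$ equal to one preliminary observation. The resulting estimators are equivariant.

The only further use of $A_n$ in the proof was to obtain $\xi_n\to0$. Here this follows from

$$\xi_{n+1}^2\le O(r_n^2)+4r_n^2\max_{k\le n}\xi_k^2 .$$

So these estimators have $\alpha=I^{-1/2}$ and $\beta=\sigma$. For the density $\frac12e^{-|y|}$ the pair is $(1,\sqrt2)$. A symmetric equivariant estimator with $\alpha=1$ has $\beta\ge2\sqrt2-1$, and one with $\beta=\sqrt2$ cannot improve on the mean at all. The order of the observations carries no information when they are identically distributed, but it is needed to obtain both bounds.

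(6.2) ON THE THRESHOLD $b$. Assumptions (2.1) and (2.3) provide no rate for the convergence of $d_n$ or $I_n$. The threshold in (4.2.1) must therefore exceed $a$ by a fixed margin, or the alarms might never cease. Inequality (4.3.7) shows that the geometric mean of $a$ and $s$ leaves such a margin and costs nothing in either constant.

(6.3) ON THE ASSUMPTIONS AND CONSTANTS. Parts (iii) and (iv) of the proof use no property of $Z_k^*$ or $a_k$ beyond measurability with respect to $\mathscr F_{k+1}$ and $a_k\ge0$. Thus (A) holds for any other estimate of the score. Part (B) does not cover those densities of Fabian (1973) which have no moment of order above two. The constants in (A) and (B) are those of the recursions with the best gain and, in (B), with the true score. We have not proved lower bounds for the almost sure constants of arbitrary procedures.

(6.4) COMPUTATIONAL ASPECTS. The procedure was designed for the proof and not for moderate samples. The auxiliary stages are extremely sparse, and they can be replaced by any scheme having the properties established in (4.3.i), with $d_n^{-1}$ bounded by a power of $1+\log n$. We have also made no attempt to shorten the suspension after an alarm at time $n$, which lasts until time $n^{\log n}$.

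## REFERENCES

ABDELHAMID, S. N. (1973). Transformation of observations in stochastic approximation. *Ann. Statist.* **1** 1158–1174.

ANBAR, D. (1973). On optimal estimation methods using stochastic approximation procedures. *Ann. Statist.* **1** 1175–1184.

ARMSTRONG, T. B., KLINE, P. and SUN, L. (2025). Adapting to misspecification. *Econometrica* **93**.

BICKEL, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BUBECK, S. and SLIVKINS, A. (2012). The best of both worlds: stochastic and adversarial bandits. *Proc. 25th Annual Conference on Learning Theory.*

CHOW, Y. S. (1960). A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* **11** 107–111.

COX, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.

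FABIAN, V. (1973). Asymptotically efficient stochastic approximation; the RM case. *Ann. Statist.* **1** 486–495.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

HODGES, J. L. and LEHMANN, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

STRASSEN, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **3** 211–226.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

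VAN ERVEN, T., GRÜNWALD, P. and DE ROOIJ, S. (2012). Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. *J. Roy. Statist. Soc. Ser. B* **74** 361–417.
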